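# Minimax Copula Estimation for Mixed Insurance Claim Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An insurance claim is zero with a probability that depends on the policyholder, and the zeros hide part of the copula. The partial empirical copula of Yang (2022) converges at the root-$n$ rate on rectangles where the joint distribution function $H$ of the zero probabilities is bounded away from zero. We remove this restriction. For known margins and every sample size, dimension and $H$, we determine the minimax risk over all copulas, both at each point and uniformly on the unit cube, up to factors that depend only on the dimension. We also obtain the exact rate on rectangles with an interior corner, and the rate on arbitrary regions up to a logarithmic factor and a term of order $1/n$. The optimal rate on the cube is retained when regular parametric margins are estimated, provided the derivatives of the copula obey a mild bound. Under further smoothness assumptions, our estimator converges weakly on the entire cube if $H$ passes a series test. If $H$ fails the test, no estimator does so for all such copulas. With normal covariates, Tweedie margins pass the test, whereas logistic two-part margins force a uniform rate slower than every power of $n$.

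**Keywords:** Copula regression; Minimax rate; Semicontinuous; Tweedie model; Weak convergence; Zero-inflation

## 1. Introduction

An insurer that sells several coverages to one customer observes a vector of claims, and the risk of its portfolio depends on how the components move together. Each component is mixed, with an atom at zero and a continuous positive part. A copula regression model describes each margin by a parametric regression and joins the margins by a copula that does not vary with the covariates. To validate a parametric copula, the analyst needs a nonparametric estimator and must know where it can be trusted.

Yang (2022) introduced such an estimator, the partial empirical copula. Let $H$ be the joint distribution function of the zero probabilities across policyholders. The main theorem of that article gives weak convergence, in two dimensions, on a rectangle $(m_1,1)\times(m_2,1)$ on which $H$ is bounded away from zero. It assumes a bounded copula density and a Lipschitz condition that calls for bounded covariates. The accompanying simulations show that the error grows quickly where $H$ is small. The theorem does not say how large the error must be there, or whether another estimator could do better.

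The problem is related to censoring, since a zero claim is a left-censored probability integral transform. In one dimension, Gill (1983) and Ying (1989) proved weak convergence of the Kaplan–Meier estimator on the whole line under an integrability condition, and Chen and Lo (1997) characterized its rates under heavier censoring. Gribkova and Lopez (2015) obtained weak convergence of copula estimators on the unit square under bivariate censoring, given sufficient tail conditions. Bladt (2026) estimates censored joint tail probabilities in any dimension by reducing the problem to a ray. These works analyze particular estimators. We know of no earlier determination of the minimax risk in the model of Yang (2022).

In this article we give explicit formulas for that risk, taken over all copulas with known margins. At a point and on the whole cube, they are accurate up to factors depending only on the dimension, with no assumption on $H$. They cover root-$n$ rates, slower rates and nonidentified cases alike, and they are attained by estimators that need neither a bandwidth nor knowledge of $H$. We then allow the margins to be estimated. Under regularity conditions that admit unbounded covariates and unbounded copula densities, we retain the optimal rate on the cube and find the exact condition on $H$ for weak convergence there. We also correct the limiting covariance stated by Yang (2022).

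Section 2 presents the estimators and the theorems. Section 3 works out examples, Section 4 concludes, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. Marginal Models

Let $d\ge2$. Given covariates $X=x$, the claim $Y_j\ge0$ has distribution function $F_j(\cdot|x,\beta)$, $\beta\in\mathbb R^q$, which is continuous on $[0,\infty)$. Its probability of zero is $p_j(x,\beta)=F_j(0|x,\beta)$. We omit $\beta$ when it equals the true value $\beta_0$. The copula model is

$$Y_j=\inf\{y\ge0:F_j(y|X)\ge U_j\},\qquad j=1,\dots,d,$$

where $U$ is independent of $X$ and has the copula $C$ as its distribution function. We observe $n$ independent copies $(X_i,Y_i)$. The probability integral transforms are

$$W_j=F_j(Y_j|X)=U_j\vee p_j(X),$$

and $(X,Y)$ is a function of $(X,W)$.

Operations on vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. Write $\mathbf 1=(1,\dots,1)$ and $O(u)=\{v:v\le u\}$, and put

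$$H(u)=\Pr\{p(X)\le u\},\qquad h(t)=H(t\mathbf 1).$$

Both $C$ and $H$ are regarded as distribution functions on $\mathbb R^d$, and $C$ also denotes the corresponding measure. Sums over $t$ run over $\mathcal T=\{1/2,1/4,1/8,\dots\}$. For $u\in[0,1]^d$, let $\underline u$ and $u_{(2)}$ be its smallest and second smallest coordinates, and let

$$w(u)=\min(\underline u,\,1-u_{(2)}).$$

If $w(u)=0$, then $C(u)=\underline u$ for every copula, and we use this value as the pointwise estimate.

### 2.2. Nonparametric Copula Estimation

Let $\hat\beta$ estimate $\beta_0$, and let $\bar\beta$ be a nearest point to $\hat\beta$ in $n^{-1/2}\mathbb Z^q$. This rounding is Le Cam's discretization device, and it is used only to select observations. For known margins, set $\hat\beta=\bar\beta=\beta_0$. Define the residuals $R_{ij}=F_j(Y_{ij}|X_i,\hat\beta)1(Y_{ij}>0)$. For a threshold $a\in\mathbb R^d$, put

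$$I(a)=\{i:p(X_i,\bar\beta)\le a\},\qquad N(a)=|I(a)|,\qquad \hat P_a(A)=\frac1{N(a)}\sum_{i\in I(a)}1(R_i\in A),$$

with $0/0=0$. The observation behind Yang's estimator is that a policyholder with $p(X)\le u$ reveals whether $U\le u$. The partial empirical copula is $\hat C(u)=\hat P_u(O(u))$, with $\hat\beta$ in place of $\bar\beta$. We modify it in two ways.

The first modification avoids estimating a large probability from a few observations. Fix a corner $m\in[0,1]^d$, an index $k$ with $m_k=\underline m$, and a top scale $\tau\in\mathcal T$. For $u\ge m$, let $u^t=u\vee(m+t)$ and

$$A_t(u)=O(u^{2t})\setminus O(u^t)\quad(t<\tau),\qquad A_\tau(u)=\{v:v_k\le u^\tau_k\}\setminus O(u^\tau).$$

Then $C(u)=\min(u_k^\tau,1)-\sum_{t\le\tau}C(A_t(u))$. The *telescoping estimator* is

$$\hat C_T(u)=\min(u_k^\tau,1)-\sum_{t\le\tau:\ tN(m+t)\ge1}\hat P_{m+t}(A_t(u)).\tag{1}$$

Small subsamples are thus used only for thin layers. On a rectangle $[m,\mathbf 1]$ we take $\tau=1/2$. At a single point $u$ we take $m=u$ and let $\tau$ be the largest element of $\mathcal T$ not exceeding $w(u)$. Estimation along a monotone path is an established idea for censored data (Campbell and Földes 1982; Bladt 2026), and (1) is an additive version of it.

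The second modification makes the selected subsamples nested. For $\underline u>0$, let $t(u)$ be the largest element of $\mathcal T$ not exceeding $\underline u$. The *nested estimator* is

$$\hat C_N(u)=\min\{2\underline u,\ \hat P_{t(u)\mathbf 1}(O(u))\},\tag{2}$$

with $\hat C_N(u)=0$ if $\underline u=0$.

### 2.3. Minimax Risk

We begin with known margins. For a nonempty $V\subset[0,1]^d$, define

$$\mathcal R_n(V)=\inf_T\ \sup_C\ E\sup_{u\in V}|T(u)-C(u)|.$$

The supremum is over all copulas. The infimum is over all estimators, including those that use the margins and the law of $X$. The risk is governed by two quantities:

$$r_n(u)=\Big\{\sum_{t\le w(u)}\frac{t^2}{1+ntH(u+t)}\Big\}^{1/2},\qquad
\rho_n=\inf\Big\{\epsilon>0:\sum_{t>\epsilon}e^{-n\epsilon^2h(t)/t}\le\frac12\Big\}.$$

**Theorem 2.1.** Suppose that $\beta_0$ is known. There is a constant $K$, depending only on $d$, such that the following hold for every $n\ge3$ and every $H$.

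(a) For every $u\in[0,1]^d$, $\quad K^{-1}r_n(u)\le\mathcal R_n(\{u\})\le Kr_n(u)$.

(b) For every $m\in(0,1)^d$, $\quad K^{-1}r_n(m)\le\mathcal R_n([m,\mathbf 1])\le Kr_n(m)/w(m)$.

(c) $K^{-1}\rho_n\le\mathcal R_n([0,1]^d)\le K\rho_n$.

(d) For every nonempty $V\subset[0,1]^d$,

$$K^{-1}\sup_{u\in V}r_n(u)\le\mathcal R_n(V)\le K\Big\{\sup_{u\in V}r_{n/\log n}(u)+\frac1n\Big\}.$$

The upper bounds in (a) and (b) are attained by $\hat C_T$, and the one in (c) by $\hat C_N$.

By (b), a fixed rectangle has the same rate as its corner. Since $nr_n(m)^2$ increases to $\sum_{t\le w(m)}t/H(m+t)$, the minimax rate on $[m,\mathbf 1]$ is $n^{-1/2}$ if and only if

$$\int_0^1\frac{dt}{H(m+t)}<\infty.$$

This condition replaces the requirement that $H$ be bounded away from zero, and it is the analogue of the condition of Gill (1983). On the cube, monotone and dominated convergence show that $\rho_n=O(n^{-1/2})$ if and only if $\sum_te^{-\lambda h(t)/t}<\infty$ for some $\lambda>0$. In (d) we have $r_{n/\log n}\le(\log n)^{1/2}r_n$, and Section 3.1 shows that each of the two bounds can give the correct order.

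### 2.4. Asymptotic Results

We now estimate the margins. Let $B$ be a ball centered at $\beta_0$, let $\mathbb G_n$ be the empirical process, and let $C_j=\partial C/\partial u_j$, with $C_j=0$ when $u_j\in\{0,1\}$.

**Assumption 2.1.** $\sqrt n(\hat\beta-\beta_0)=\mathbb G_n\xi+o_P(1)$ for a function $\xi(X,Y)$ with mean zero and finite variance.

**Assumption 2.2 (Lipschitz condition).** There is a function $L$ with $EL(X)^2<\infty$ such that, for all $j$, $x$, $y\ge0$ and $\beta,\beta'\in B$,

$$|F_j(y|x,\beta)-F_j(y|x,\beta')|\le L(x)|\beta-\beta'|.$$

**Assumption 2.3 (Boundary condition).** Assumption 2.2 also holds with $\theta(F_j)$ in place of $F_j$, where $\theta(v)=\arcsin\sqrt v$. Moreover, for a constant $K_0$ and wherever $C_j$ exists,

$$u_j(1-u_j)C_j(u)^2\le K_0\,\underline u.\tag{3}$$

Condition (3) holds if $C$ has a bounded density. It also holds if $\partial^2C/\partial u_j^2=O(1/\sigma)$, where $\sigma=u_j(1-u_j)$. Indeed, when $\sigma\le4\underline u$ it suffices that $C_j\le1$. Otherwise, use a Taylor expansion over a step $(\sigma\underline u)^{1/2}$ in $u_j$, along which $C$ increases by at most $\underline u$. Omelka, Gijbels, and Veraverbeke (2009) verified this bound on the second derivatives for the bivariate Gaussian, Student, Gumbel and positively dependent Clayton copulas.

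**Theorem 2.2.** Let Assumptions 2.1 and 2.2 hold, and let $H$ be arbitrary.

(a) For every copula and every $m\in(0,1)^d$,

$$\sup_{[m,\mathbf 1]}|\hat C_T-C|=O_P\Big\{r_n(m)+\frac{\log n}{\sqrt n}\max_{i\le n}L(X_i)\Big\}.$$

(b) If Assumption 2.3 also holds, then $\sup_{[0,1]^d}|\hat C_N-C|=O_P(\rho_n)$.

The lower bound in Theorem 2.1(c) uses only copulas that satisfy (3) with $K_0=2$. The rate in (b) is therefore optimal for that class. Weak convergence requires three more assumptions, the first of which is due to Segers (2012).

**Assumption 2.4.** Each $C_j$ exists and is continuous on $\{u\in[0,1]^d:0<u_j<1\}$.

**Assumption 2.5.** For each $j$ and $x$ there is a continuous function $D_j(x,\cdot):[0,1]\to\mathbb R^q$ with $D_j(x,1)=0$ such that, as $b\to0$,

$$\sup_{y\ge0}\big|F_j(y|x,\beta_0+b)-F_j(y|x)-b'D_j(x,F_j(y|x))\big|=o(|b|).$$

**Assumption 2.6.** For each $j$ and $\eta>0$, the distribution function of $p_j(X,\beta)$ is Hölder continuous on $[\eta,1]$, with constant and exponent independent of $\beta\in B$.

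The conditions on $F_j$ follow from ordinary likelihood regularity. Suppose that $Y_j$ is a function of a variable whose conditional model is differentiable in quadratic mean on $B$, with a score satisfying $E_\beta(|\dot l_j|^2|x)\le L(x)^2$. Then $\partial F_j/\partial\beta=E_\beta\{\dot l_j1(Y_j\le y)|x\}$, uniformly in $y$. By the Cauchy–Schwarz inequality, its norm is at most $L(x)\{F_j(1-F_j)\}^{1/2}$. If $EL(X)^2<\infty$, this gives Assumption 2.2, the first part of Assumption 2.3, and Assumption 2.5.

For $a\le u$ with $H(a)>0$, define

$$f_{a,u}=\frac{1\{p(X)\le a\}\{1(W\le u)-C(u)\}}{H(a)}-\sum_{j=1}^dC_j(u)\,E\{D_j(X,u_j)\mid p(X)\le a\}'\xi.$$

Let $\mathbb G$ be the Brownian bridge associated with the law of $(X,Y)$.

**Theorem 2.3.**

(a) Let Assumptions 2.1, 2.2 and 2.4–2.6 hold. If $V\subset[\eta,1]^d$ and $\inf_VH\ge\eta$ for some $\eta>0$, then $\sqrt n(\hat C-C)$ converges weakly in $\ell^\infty(V)$ to $u\mapsto\mathbb Gf_{u,u}$.

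(b) Let Assumptions 2.1–2.6 hold, and suppose that

$$\sum_{t\in\mathcal T}e^{-\lambda h(t)/t}<\infty\quad\text{for every }\lambda>0.\tag{4}$$

Then $\sqrt n(\hat C_N-C)$ converges weakly in $\ell^\infty([0,1]^d)$ to the tight Gaussian process $u\mapsto\mathbb Gf_{t(u)\mathbf 1,u}$, defined as zero when $\underline u=0$.

(c) Suppose that (4) fails. For every sequence of estimators $T_n$, even one that uses $\beta_0$ and the law of $X$, there is a copula satisfying (3) and Assumption 2.4 under which $\sqrt n(T_n-C)$ has no tight weak limit in $\ell^\infty([0,1]^d)$.

Condition (4) is a series form of the test of Chibisov (1964) and O'Reilly (1974) for weighted empirical processes. Here it is necessary for all estimators, with no regularity required of them.

Part (a) extends the conclusion of Yang (2022, Theorem 2.2) to any dimension, to unbounded covariates, and to copulas such as the Gumbel and Student, whose densities are unbounded near $\mathbf 1$. It also changes the limit. For known margins, the covariance is

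$$\frac{H(u\wedge v)\{C(u\wedge v)-C(u)C(v)\}}{H(u)H(v)}.$$

The expression printed in Theorem 2.1 of that article is the one obtained when the random denominator $N(u)$ is replaced by $nH(u)$. The difference can be seen directly: given $N(u)$, the numerator is binomial with success probability $C(u)$.

## 3. Examples

### 3.1. Polynomial Decay

Suppose that $H(m+t)\asymp t^\alpha$ as $t\downarrow0$, either for an interior corner $m$ or for $m=0$. Evaluating $r_n(m)$ and $\rho_n$ gives Table 1.

**Table 1.** Minimax rates in the supremum norm on $[m,\mathbf 1]$.

| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $m\in(0,1)^d$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ | $n^{-1/(1+\alpha)}$ |
| $m=0$ | $n^{-1/2}$ | $(\log\log n/n)^{1/2}$ | $n^{-1/(1+\alpha)}$ |

For instance, if $p(X)$ is uniform on $[m,\mathbf 1]$ with $m\in(0,1)^d$, the rate is $n^{-1/(d+1)}$. In this design the partial empirical copula is not uniformly consistent when $0<C(m)<1$, even with known margins. At the first point of the ray $m+t$ where its denominator is positive, it equals zero or one.

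The shape of the region also matters. Let $d=2$, and let $p(X)$ be uniform on $V=\{u\in[0,1]^2:u_1+u_2\ge1\}$. Then $H(u)=(u_1+u_2-1)^2$ on $V$, and $\sup_Vr_n\asymp n^{-1/3}$. Section A.4 shows that $\mathcal R_n(V)\asymp(\log n/n)^{1/3}$, which is the upper bound in Theorem 2.1(d).

### 3.2. Two-Part and Tweedie Margins

Let $X$ consist of an intercept and a nondegenerate normal vector. Suppose that the $d$ linear predictors determining the zero probabilities have a nonsingular covariance matrix.

With logistic regressions for the zeros, normal tail bounds give $-\log h(t)\asymp\log^2(1/t)$. The definition of $\rho_n$ then yields

$$\log(1/\rho_n)\asymp\sqrt{\log n}.$$

The copula is identified on the whole cube, but no estimator achieves a polynomial worst-case rate there.

For Tweedie margins with log link, mean $\mu_j$, dispersion $\phi_j$ and power $\pi_j\in(1,2)$,

$$p_j=\exp\Big\{-\frac{\mu_j^{2-\pi_j}}{\phi_j(2-\pi_j)}\Big\}.$$

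Now $\log\log(1/p_j)$ is normal. Hence Assumption 2.6 holds for a small ball $B$, and $-\log h(t)\asymp\{\log\log(1/t)\}^2$, which implies (4). The claim is the sum of a Poisson number of gamma variables. The Fisher information of these complete data is at most $Ke^{K|x|}$ on $B$, so the likelihood condition of Section 2.4 holds.

Thus, under Assumption 2.1 and for any copula satisfying (3) and Assumption 2.4, the nested estimator converges weakly at the root-$n$ rate on the entire cube. The two standard claim models lead to very different rates under the same covariate distribution.

### 3.3. The Need for Nested Subsamples

Condition (4) does not suffice for the partial empirical copula itself. Take $d=2$, the independence copula and known margins. Let $p(X)$ equal $(Z,Z)$ or $(Z',1-Z')$ with equal probabilities. Here $Z,Z'\in(0,1/4)$, $\Pr(Z\le t)\asymp t\sqrt{\log(1/t)}$ and $\Pr(Z'\le t)=2\sqrt t$. Then $h(t)\asymp t\sqrt{\log(1/t)}$, so (4) holds.

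For small $t$, choose $\lfloor t^{-1/3}\rfloor$ disjoint intervals $[a_l,b_l]\subset[t,2t]$, each of $Z'$-probability $h(t)$, and put $u_l=(b_l,1-a_l)$. Then $H(u_l)\asymp h(t)$ and $C(u_l)\asymp t$. Policyholders of the second type with $Z'\in[a_l,b_l]$ are selected at $u_l$ and at none of the other points. The Gaussian limits at these points therefore have variances and pairwise squared distances of order $t/h(t)$.

By Sudakov's inequality and Gaussian concentration, their maximum is at least of order $\{\log(1/t)\}^{1/4}$, with probability tending to one as $t\to0$. Hence $\sqrt n\sup|\hat C-C|\to\infty$ in probability.

## 4. Conclusions

The distribution of the zero probabilities determines how well a copula can be learned from mixed claims. For known margins, we found the order of the minimax risk at every point, on rectangles with an interior corner, and on the cube. For regular estimated margins and copulas satisfying (3), the rate on the cube is unchanged. Under the additional smoothness assumptions, (4) decides whether weak convergence is possible there.

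Two gaps remain. For a general region, we do not know where the risk lies between the bounds of Theorem 2.1(d). For the telescoping estimator, we do not know whether the extra term in Theorem 2.2(a) can be reduced. That term is negligible when $L$ is bounded and $\alpha>1$ in Table 1.

## Appendix: Proofs

### A.1. Preliminaries

Fix $M$, and let $\Omega$ be the event that both $\hat\beta$ and $\bar\beta$ lie within $M/\sqrt n$ of $\beta_0$. By Assumption 2.1, $\liminf_n\Pr(\Omega)\to1$ as $M\to\infty$. On $\Omega$, $\bar\beta$ takes at most $(2M+1)^q$ values.

In Sections A.2 and A.3 we fix one such value $\gamma$ and define $I(a)$ with $\gamma$, so that $I(a)$ depends only on the covariates. We bound the error on $\Omega_\gamma=\Omega\cap\{\bar\beta=\gamma\}$ and then sum over $\gamma$. Known margins correspond to $\gamma=\beta_0$, $M=0$ and $L=0$. Constants may change from line to line, and $K_d$ depends only on $d$.

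Put $\ell_i=ML(X_i)/\sqrt n$. Let $\tilde U_{ij}=R_{ij}$ if $Y_{ij}>0$, and $\tilde U_{ij}=U_{ij}\wedge p_j(X_i,\gamma)$ otherwise. Since $Y_{ij}=0$ means $U_{ij}\le p_j(X_i)$, on $\Omega_\gamma$ we have

$$|\tilde U_{ij}-U_{ij}|\le\ell_i,\qquad 1(R_{ij}\le v_j)=1(\tilde U_{ij}\le v_j)\quad\text{for }i\in I(a),\ v\ge a.\tag{A.1}$$

Under Assumption 2.3, also $|\theta(\tilde U_{ij})-\theta(U_{ij})|\le\ell_i$.

**Lemma A.1.** Let $Z_i$ be independent random vectors in $\mathbb R^s$. Suppose that $f_{i,v}(z)$ depends on $v$ only through the indicators $1(z_j\le v_j)$, $j\le s$, and that $|f_{i,v}|\le\bar f_i$. Then

$$E\sup_v\Big|\sum_i\{f_{i,v}(Z_i)-Ef_{i,v}(Z_i)\}\Big|\le K_s\Big\{\sum_iE\bar f_i(Z_i)^2\Big\}^{1/2}.$$

*Proof.* Expand $f_{i,v}(z)$ as a multilinear polynomial in the indicators, assigning the value zero to patterns that do not occur. This gives $2^s$ terms $c_i(z)1(z_j\le v_j,\ j\in J)$ with $|c_i|\le2^s\bar f_i$. Symmetrize each term and condition on the $Z_i$. Orthants form a VC class, so their covering numbers are polynomial uniformly over probability measures. Dudley's entropy bound gives $K_s\{\sum_ic_i(Z_i)^2\}^{1/2}$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4). Apply Jensen's inequality. ∎

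**Lemma A.2.** Let $P_N$ be the empirical measure of $N$ independent vectors in $\mathbb R^d$ with law $P$. If $P(G)\le s$ and $0<z\le s$, then

$$\Pr\Big\{\sup_v|(P_N-P)(G\cap O(v))|>z\Big\}\le K_de^{-Nz^2/(10s)}.$$

*Proof.* Let $J=NP_N(G)$. Let $\Delta_J$ be the Kolmogorov distance between the empirical distribution of the $J$ points in $G$ and $P(\cdot|G)$. The supremum is at most $\{J\Delta_J+|J-NP(G)|\}/N$. By Bernstein's inequality, $|J-NP(G)|\le Nz/2$ except with probability $2e^{-Nz^2/(10s)}$, and then $J\le3Ns/2$. The inequality of Kiefer (1961), valid for every distribution on $\mathbb R^d$, gives $\Pr(\Delta_J>x\mid J)\le K_de^{-Jx^2}$. Take $x=Nz/(2J)$ when $J\ge1$. ∎

### A.2. The Telescoping Estimator

We prove Theorem 2.2(a) and the upper bounds in Theorem 2.1(a), (b) and (d). Here $u$ ranges over $[m,\mathbf 1]$ in the rectangle case and equals $m$ in the pointwise case. Condition on the covariates, and write

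$$I_t=I(m+t),\qquad N_t=|I_t|,\qquad\delta=\max_i\ell_i,\qquad\Phi^2=\sum_{t\le\tau}\min(t^2,t/N_t).$$

For $t<\tau$, the set $A_t(u)$ lies in $G_t=\bigcup_j\{m_j+t<v_j\le m_j+2t\}$. In the rectangle case, let $G_\tau$ be the cube. In the pointwise case $w(u)<2\tau$, so $A_\tau(u)$ lies in $\{v_k\le3\tau\}$ or in $\bigcup_j\{v_j>1-2\tau\}$, and we call that set $G_\tau$.

Intersect these sets with the cube. Each $G_t$ is then a union of at most $d$ coordinate slabs of width at most $3t$. Its closed $\delta$-neighborhood $G_t^\delta$ in the maximum norm satisfies $C(G_t^\delta)\le d(3t+2\delta)$.

*Omitted scales.* If $t^*$ is the largest scale with $tN_t<1$, the terms omitted in (1) total at most $6dt^*\le6d\Phi$. At most $\log_2n$ scales are retained.

*Retained scales with $t<2\delta$.* By (A.1), the error at such a scale is at most $N_t^{-1}\sum_{i\in I_t}1(U_i\in G_t^\delta)+C(G_t^\delta)$, uniformly in $u$. The mean of this bound is at most $16d\delta$.

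*Retained scales with $t\ge2\delta$.* Call this set of scales $\mathcal S$. Write $A_t(u)=O(b)\setminus O(a)$ as in its definition, allowing infinite coordinates in $b$, and put

$$A_t^\pm(u)=G_t^\delta\cap\{O(b\pm\delta)\setminus O(a\mp\delta)\}.$$

For $i\in I_t$, (A.1) places $1\{R_i\in A_t(u)\}$ between $1\{U_i\in A_t^-(u)\}$ and $1\{U_i\in A_t^+(u)\}$. Also $|C(A_t^\pm(u))-C(A_t(u))|\le2d\delta$. The variables

$$\sum_{t\in\mathcal S}N_t^{-1}1(i\in I_t)\,1\{U_i\in A_t^\pm(u)\}$$

depend on $u$ only through the $2d$ indicators $1(U_{ij}\pm\delta\le u_j)$. Replacing $A_t^\pm(u)$ by $G_t^\delta$ gives an envelope $\bar f_i$. A point belongs to at most $3d+1$ of the sets $G_t^\delta$, $t\in\mathcal S$, so

$$\sum_iE\bar f_i^2\le(3d+1)\sum_{t\in\mathcal S}4dt/N_t\le K_d\Phi^2.$$

By Lemma A.1 and the preceding bounds, $\sup_u|\hat C_T-C|$ is bounded on $\Omega_\gamma$ by a variable whose conditional mean is at most $K_d(\Phi+\delta\log n)$.

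Let $N_t^0$ and $\Phi_0$ be defined with $\beta_0$ in place of $\gamma$. For $t\ge2\delta$ we have $N_t\ge N^0_{t/2}$, so $\Phi^2\le4\Phi_0^2+6\delta^2$. The binomial inequality $E(N_t^0+1)^{-1}\le\{nH(m+t)\}^{-1}$ gives

$$E\Phi_0^2\le\sum_{t\le\tau}\min\Big\{t^2,\frac{2t}{nH(m+t)}\Big\}\le3\sum_{t\le\tau}\frac{t^2}{1+ntH(m+t)}.$$

In the pointwise case, the last sum is $r_n(u)^2$. In the rectangle case, let $t_0$ be the largest scale not exceeding $w(m)$. A term with $t>t_0$ is at most $(t/t_0)^2$ times the term at $t_0$, so the sum is at most $4r_n(m)^2/w(m)^2$. Taking $\delta=0$ proves the upper bounds in Theorem 2.1(a) and (b). Markov's inequality and summation over $\gamma$ prove Theorem 2.2(a).

For Theorem 2.1(d) we use the standard median device. Let $J=\lceil8(d+1)\log n\rceil$. If $J>n$, the claim follows by enlarging $K$. Otherwise form $J$ subsamples of size $\lfloor n/J\rfloor$, and take the median of their pointwise estimates, truncated to $[0,1]$.

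Since $r_{x/c}\le\sqrt c\,r_x$ for $c\ge1$, Markov's and Hoeffding's inequalities show that the error of the median exceeds $K_dr_{n/\log n}(u)$ with probability at most $e^{-J/8}\le n^{-d-1}$. Partition the cube into $n^d$ cells of side $1/n$. In each cell that meets $V$, use the estimate at one point of $V$. A union bound and the Lipschitz property of $C$ finish the proof. ∎

### A.3. The Nested Estimator

**Lemma A.3.** Suppose that the margins are known or that Assumption 2.3 holds. For $\eta\in\mathcal T$ and $z>0$,

$$\Pr\Big\{\sup_{t(u)\le\eta}|\hat C_N(u)-C(u)|>z,\ \Omega\Big\}\le K\sum_{z/16<t\le\eta/4}\exp\Big\{-\frac{nz^2h(t)}{Kt}\Big\}.\tag{A.2}$$

The constant $K$ depends only on $d,q,M,K_0$ and $EL^2$. For known margins it depends only on $d$.

*Proof.* Fix $t$ and $\gamma$, and put $\lambda=nz^2h(t/4)/t$. On $\{u:t(u)=t\}$ the error is at most $4t$, so assume $z<4t$. We show that the error on this set exceeds $z$ on $\Omega_\gamma$ with probability at most $Ke^{-\lambda/K}$. Summing over $t$ and $\gamma$ then gives (A.2). We may assume that $\lambda$ exceeds any fixed constant. We may also ignore the truncation in (2), which only reduces the error.

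Let $\ell=ML(X)/\sqrt n$, $\Lambda=nE\ell^2$ and $S=\{p(X,\gamma)\le t\mathbf 1\}$. Note that $|\sqrt v-\sqrt{v'}|\le|\theta(v)-\theta(v')|$ and $nth(t/4)\ge\lambda/16$. For $\lambda\ge128\Lambda$,

$$\Pr(S)\ge h(t/4)-\Pr(\ell>\sqrt t/2)\ge h(t/4)-\frac{4\Lambda}{nt}\ge\frac{h(t/4)}2.$$

Consequently,

$$E(\ell^2|S)\le\frac{2\Lambda z^2}{\lambda t}.\tag{A.3}$$

Put $Z^\pm=\theta(U)\pm\ell$. By (A.1) and its version for $\theta$, the value $\hat P_{t\mathbf 1}(O(u))$ lies between the empirical distribution functions of the $Z_i^\pm$, $i\in I(t\mathbf 1)$, evaluated at $\theta(u)$. Given $I(t\mathbf 1)$, each of these two samples is iid from the corresponding conditional law given $S$.

By (3), the partial derivatives of the distribution function of $\theta(U)$ at $\theta(v)$ are at most $2(K_0\underline v)^{1/2}$. Within distance $\ell$ of $\theta(u)$ we have $\sqrt{\underline v}\le\sqrt{2t}+\ell$. Change one coordinate at a time and use (A.3) to obtain

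$$\begin{aligned}|\Pr\{Z^\pm\le\theta(u)\mid S\}-C(u)|&\le2d\sqrt{K_0}\,E\{\ell(\sqrt{2t}+\ell)\mid S\}\\&\le2d\sqrt{K_0}\,z\{2(\Lambda/\lambda)^{1/2}+8\Lambda/\lambda\}\le z/2\end{aligned}$$

for large $\lambda$. For known margins this difference is zero, and (3) is not needed.

The orthants $O(\theta(u))$ all lie in $G=\{y:\min_jy_j\le\theta(2t)\}$, and

$$\Pr(Z^\pm\in G\mid S)\le d\,E\{(\sqrt{2t}+\ell)^2\mid S\}\le5dt.$$

By the Chernoff bound, $N(t\mathbf 1)\ge nh(t/4)/4$ except with probability $e^{-\lambda/128}$. On that event, Lemma A.2 bounds the probability of a sampling error above $z/2$ by $K_de^{-\lambda/(800d)}$. ∎

Now take $\eta=1/2$, $\epsilon=2\rho_n>0$ and $z=y\epsilon$, where $y\ge16$ and $y^2\ge K$. The right side of (A.2) is at most

$$K\Big\{\sum_{t>\epsilon}e^{-n\epsilon^2h(t)/t}\Big\}^{y^2/K}\le K2^{-y^2/K}.$$

This proves Theorem 2.2(b). Integration over $y$ gives the upper bound in Theorem 2.1(c). ∎

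### A.4. Lower Bounds

It suffices to consider estimators based on the $(X_i,W_i)$.

*Proof of the lower bounds in Theorem 2.1(a), (b) and (d).* Only (a) needs proof. Suppose $w(u)>0$, and let $\tau$ be the largest scale not exceeding $w(u)$. For $t\le\tau$, let $\mu_{jt}$ be the uniform distribution on $\{v:t/2<|v-u_j|<t\}$ if $u_j+t\le1$, and on $(u_j-t,u_j-t/2)$ otherwise. The first case holds for at least two indices $j$.

Lebesgue measure on $[0,1]$ minus $\sum_{t\le\tau}(t/2)\mu_{jt}$ is a nonnegative measure $\lambda_j$ of mass $1-\tau$. Define

$$\mu_t=\frac t2\bigotimes_j\mu_{jt},\qquad C_0=\sum_{t\le\tau}\mu_t+(1-\tau)^{1-d}\bigotimes_j\lambda_j,\qquad d\nu_t=\prod_j\operatorname{sgn}(u_j-v_j)\,d\mu_t.$$

Then $C_0$ is a copula. Each $\nu_t$ has at least two factors of mass zero, so its univariate margins vanish. Put $r=r_n(u)$ and

$$\omega_t=\frac{t}{r\{1+ntH(u+t)\}}\le1.$$

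Then $C^*=C_0+\sum_t\omega_t\nu_t$ is a copula, and $C^*(u)-C_0(u)\ge2^{-d-1}\sum_t\omega_tt=2^{-d-1}r$.

If $p_j(X)>u_j+t$, the $j$th factor of $\nu_t$ has mass zero and is collapsed to a single point by $v\mapsto v\vee p(X)$. Given $X$, we may therefore delete from $C^*$ every $\nu_t$ with $p(X)\not\le u+t$ without changing the law of $W$. The $\nu_t$ are carried by disjoint sets, and measurable maps do not increase the chi-square divergence. Hence the two laws of $(X,W)$ satisfy

$$n\chi^2\le\frac n2\sum_t\omega_t^2\,tH(u+t)\le\frac12.$$

The two sample distributions are within $(e^{1/2}-1)^{1/2}/2<1/2$ in total variation. Le Cam's two-point argument gives $\mathcal R_n(\{u\})\ge2^{-d-3}r$. ∎

**Lemma A.4.** Let $C_0$ be a copula, and let $Q_l=\prod_j(a_{lj},b_{lj})$, $l\ge1$, be disjoint boxes in the cube. Let $\nu_l$ be a product of signed measures of mass zero on the sides of $Q_l$, with $|\nu_l|\le\alpha_lC_0$ and $\alpha_l\le1$.

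(i) For $|\omega_l|\le1$, the measure $C_0+\sum_l\omega_l\nu_l$ is a copula. The corresponding law of $(X,W)$ has density $1+\sum_l\omega_lg_l$ relative to the law under $C_0$. The $g_l$ have disjoint supports and mean zero, $|g_l|\le\alpha_l$, and

$$E_0g_l^2\le\chi_l:=\alpha_l^2C_0(Q_l)H(b_l).$$

(ii) If $\sup_{v\in V}|\nu_l(O(v))|\ge\Delta$ for all $l$ and $\sum_le^{-n\chi_l}\ge1/2$, then $\mathcal R_n(V)\ge\Delta/8$.

*Proof.* The univariate margins of $\nu_l$ vanish because $d\ge2$. The image of $\nu_l$ under $v\mapsto v\vee p(X)$ is zero unless $p_j(X)<b_{lj}$ for all $j$, and in that case it is carried by $Q_l$. Its density is $g_l=E_0\{(d\nu_l/dC_0)(U)\mid X,W\}$. Jensen's inequality gives (i).

Since $\nu_l(O(v))=0$ for $v\notin Q_l$, the copulas $C_0$ and $C_0+\nu_l$ are pairwise $\Delta$-separated on $V$. Let $S_0$ and $S_l$ be the disjoint events that an estimator is at distance less than $\Delta/2$ from these copulas. Suppose that each has probability above $3/4$ under its own copula. The Cauchy–Schwarz inequality gives $\Pr_0(S_l)\ge(9/16)e^{-n\chi_l}$. Summing yields $1-\Pr_0(S_0)\ge9/32$, a contradiction. ∎

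*Proof of the lower bound in Theorem 2.1(c).* Let $C_0(u)=(\sum_ju_j^{-1}-d+1)^{-1}$, a Clayton copula. Its density $d!\,C_0(u)^{d+1}\prod_ju_j^{-2}$ is at least $d!(2d)^{-d-1}t^{1-d}$ on $Q_t=(t/2,t)^d$. Put $\psi(v)=\sin^2(2\pi v)1(1/2\le v\le1)$, and define

$$\nu_t(O(u))=\kappa t\prod_j\psi(u_j/t),\qquad C_\omega=C_0+\sum_t\omega_t\nu_t\quad(|\omega_t|\le1).\tag{A.4}$$

For a small $\kappa>0$ depending only on $d$, we have $|\nu_t|\le C_0/2$.

Each $C_\omega$ satisfies Assumption 2.4, since the sum is locally finite on $\{u_j>0\}$. It also satisfies (3) with $K_0=2$. Indeed, inside the boxes $u_j\le2\underline u$, and outside them the $j$th derivative is $\{C_0(u)/u_j\}^2\le(\underline u/u_j)^2$.

For $\epsilon<\rho_n$, apply Lemma A.4 to the measures $(\epsilon/t)\nu_t$, $t>\epsilon$. Here $\Delta=\kappa\epsilon$ and $\chi_t\le\epsilon^2h(t)/t$. Letting $\epsilon\uparrow\rho_n$ gives $\mathcal R_n([0,1]^d)\ge\kappa\rho_n/8$. ∎

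For the triangle in Section 3.1, let $C_0$ be uniform on the $k$ squares of side $1/k$ along the antidiagonal. On the $l$th square, let $\nu_l=\pm C_0$, with signs alternating over the four quarters. Then $\Delta=1/(4k)$ and $\chi_l=k^{-3}$. For large $n$, Lemma A.4(ii) applies with $k=\lceil(4n/\log n)^{1/3}\rceil$. Together with Theorem 2.1(d), this gives the stated rate.

### A.5. Proof of Theorem 2.3

The next lemma uses the usual decomposition of a residual empirical process into an empirical term and a drift; see van der Vaart and Wellner (2007).

**Lemma A.5.** Let Assumptions 2.1, 2.2 and 2.4–2.6 hold, and let the selection use either $\hat\beta$ or $\bar\beta$. For every $\eta>0$,

$$\sqrt n\{\hat P_a(O(u))-C(u)\}=\mathbb G_nf_{a,u}+o_P(1),$$

uniformly over $\eta\mathbf 1\le a\le u\le\mathbf 1$ with $H(a)\ge\eta$. These functions $f_{a,u}$ form a Donsker class.

*Proof.* Call a sequence of uniformly bounded classes *polynomial* if their $L_2(P)$ bracketing numbers are at most $K\epsilon^{-K}$ for $\epsilon<1$, with $K$ independent of $n$. If also $\sup_fPf^2\to0$, then $\sup_f|\mathbb G_nf|=o_P(1)$ (van der Vaart 1998, Lemma 19.34). Orthant indicators of any sequence of random vectors of fixed dimension are polynomial. So are sums and products of polynomial classes.

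The selectors $s_{a,\gamma}=1\{p(X,\gamma)\le a\}$, $\gamma\in B$, are polynomial as well. Changing $(a,\gamma)$ by at most $\epsilon$ can change a selector only if $|p_j(X,\gamma)-a_j|\le\epsilon(L+1)$ for some $j$. For each $j$, this event has probability at most

$$\Pr(L+1>\epsilon^{-1/2})+\Pr\{|p_j(X,\gamma)-a_j|\le\epsilon^{1/2}\}=O(\epsilon^c)\tag{A.5}$$

for some $c>0$, by Assumption 2.6. It follows that $N(a)/n\to H(a)$ uniformly in probability. The Donsker assertion also follows, since the second term of $f_{a,u}$ is a linear combination of the coordinates of $\xi$ with bounded coefficients.

*Step 1: bracketing the residuals.* Work on $\Omega$, and put $\hat b=\sqrt n(\hat\beta-\beta_0)$. We may take $D_j(x,\cdot)$ constant on $[0,p_j(x)]$, so that $|D_j|\le L$. Let $e_n(x)$ be $\sqrt n$ times the largest remainder in Assumption 2.5, over $j$ and increments of norm at most $M/\sqrt n$. Then $e_n\to0$ pointwise and $e_n\le2ML$.

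Fix $\zeta\in(0,1)$ and a finite $\zeta$-net of $\{|b|\le M\}$. For $b$ in the net, set

$$Z_j^\pm=U_j+n^{-1/2}\{b'D_j(X,U_j)\pm(\zeta L+e_n)\}.$$

Then $|Z_j^\pm-U_j|\le\bar\ell:=(3M+1)L/\sqrt n$. Suppose $|\hat b-b|\le\zeta$. If $Y_j>0$, then $Z_j^-\le R_j\le Z_j^+$. If $Y_j=0$, then $R_j=0$ and $U_j\le p_j(X)$. A selected observation has $p(X)\le a+\bar\ell$, and therefore satisfies

$$1(Z^+\le u)\le1(R\le u)\le1(Z^-\le u)+k_a,\tag{A.6}$$

where $k_a=\sum_j1\{a_j-\bar\ell<U_j\le p_j(X)\le a_j+\bar\ell\}$. By (A.5) and the Cauchy–Schwarz inequality,

$$\sqrt n\,Pk_a\le2(3M+1)\sum_jE\big[L\,1\{|p_j(X)-a_j|\le\bar\ell\}\big]\to0$$

uniformly. The $k_a$ are polynomial, so their sample means are uniformly $o_P(n^{-1/2})$.

*Step 2: the empirical term.* For $|\gamma-\beta_0|\le M/\sqrt n$, put

$$g^\pm=s_{a,\gamma}\{1(Z^\pm\le u)-C(u)\},\qquad g^0=s_{a,\beta_0}\{1(U\le u)-C(u)\}.$$

The differences $g^\pm-g^0$ are polynomial and tend to zero uniformly in $L_2(P)$. Hence $\mathbb G_ng^\pm=\mathbb G_ng^0+o_P(1)$ uniformly. In $g^0$ we may replace $U$ by $W$, because $a\le u$.

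*Step 3: the drift.* Fix $X=x$, and put $z_j=b'D_j(x,u_j)$. The events $\{Z_j^\pm\le u_j\}$ and $\{U_j\le u_j-z_j/\sqrt n\}$ can differ only if $|U_j-u_j|\le\bar\ell$. Their symmetric difference therefore has conditional probability at most

$$2n^{-1/2}\{\zeta L+e_n+M\operatorname{osc}_x(\bar\ell)\},$$

where $\operatorname{osc}_x\le2L$ is the modulus of continuity of $D_j(x,\cdot)$.

Next, $\sqrt n\{C(u-z/\sqrt n)-C(u)\}\to-\sum_jC_j(u)z_j$ uniformly in $u\in[\eta,1]^d$. To see this, change one coordinate at a time. If $u_j\le1-\eta'$, use the uniform continuity of $C_j$ on compact subsets of its domain of continuity. If $u_j>1-\eta'$, both the scaled increment and its linear approximation are at most $M\sup_{v>1-\eta'}|D_j(x,v)|$ in absolute value. This bound tends to zero with $\eta'$.

All these terms are dominated by a multiple of $L$. Dominated convergence and (A.5) give, uniformly,

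$$\sqrt n\,Pg^\pm=-\sum_jC_j(u)E\{s_{a,\beta_0}D_j(X,u_j)\}'b+O(\zeta)+o(1).$$

Replacing $b$ by $\hat b$ costs another $O(\zeta)$. Combine this with (A.6) and Step 2, divide by $N(a)/n$, and use Assumption 2.1. Letting $n\to\infty$, then $\zeta\to0$, and then $M\to\infty$ proves the lemma. ∎

*Proof of (a) and (b).* Part (a) is Lemma A.5 with $a=u$.

Condition (4) implies $h(t)>0$ for all $t>0$. For each $\eta>0$, Lemma A.5 thus gives the convergence in (b) on $\{\underline u\ge\eta\}$. The truncation in (2) is inactive there with probability tending to one, because $C(u)\le2\underline u-\eta$.

Now use (A.2) with $z=\epsilon/\sqrt n$. Its right side is at most $K\sum_{t\le\eta/4}e^{-\epsilon^2h(t)/(Kt)}$, which tends to zero with $\eta$ by (4). The process is therefore asymptotically tight on the cube. Its finite-dimensional distributions converge, which proves (b).

*Proof of (c).* Suppose that $\sqrt n(T_n-C_\omega)$ has a tight weak limit $\mathbb Z_\omega$ for every $\omega\in(-1,1)^{\mathcal T}$, with $C_\omega$ as in (A.4). We deduce (4).

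At $v_t=(3t/4)\mathbf 1$ we have $C_\omega(v_t)=C_0(v_t)+\kappa t\omega_t$. Let finitely many coordinates of $\omega$ vary and fix the others. By Lemma A.4(i), the density is affine in these coordinates and lies in $[1/2,3/2]$. The submodel is thus differentiable in quadratic mean. Its information matrix is diagonal, with entries

$$E_0\frac{g_t^2}{1+\omega_tg_t}\le th(t).$$

These entries are positive, since otherwise $C_\omega(v_t)$ could not be estimated consistently.

We use the almost everywhere convolution theorem (van der Vaart 1998, Theorem 8.9). In such a model, if the root-$n$ estimation error converges in law at every parameter, then at Lebesgue almost every parameter its limit is the efficient normal law convolved with another law. Here the efficient law has independent coordinates, with variances at least $\kappa^2t/h(t)$.

The finite-dimensional laws of $\mathbb Z_\omega$ are measurable in $\omega$, being limits of measurable kernels. By Anderson's inequality and Fubini's theorem for the product uniform distribution, there is therefore a single $\omega$ such that

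$$\sup_c\Pr\Big\{\max_{t\ge\eta}|\mathbb Z_\omega(v_t)-c_t|<\epsilon\Big\}\le\prod_{t\ge\eta}\Pr\Big\{|Z|<\frac\epsilon\kappa\sqrt{\frac{h(t)}t}\Big\}$$

for all $\eta\in\mathcal T$ and rational $\epsilon>0$, where $Z$ is standard normal.

A tight law gives positive mass to some open ball of radius $\epsilon$. The left side is thus bounded away from zero as $\eta\to0$. Hence the infinite product is positive, and

$$\sum_t\Pr\Big\{|Z|\ge\frac\epsilon\kappa\sqrt{\frac{h(t)}t}\Big\}<\infty.$$

Since $\Pr(|Z|\ge x)\ge K^{-1}e^{-x^2}$ and $\epsilon$ is arbitrary, (4) follows. ∎
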